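\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Med}[1]{\left\langle #1 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Spontaneous anisotropy in rotation invariant mean field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which self-overlap matrices can be selected at equilibrium by the
Sherrington-Kirkpatrick model with $n$-component spins, in zero field, when the
single spin distribution is rotation invariant. We prove that all of them can,
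up to an arbitrarily small error. Given $n\ge2$, a positive semidefinite matrix
$U$ and $\varepsilon>0$, we construct a rotation invariant measure on a ball,
and an interval of temperatures, for which the self-overlap lies within
$\varepsilon$ of a rotation of $U$ with overwhelming probability. Thus, a
suitable distribution of the spin length is enough to produce nearly collinear,
nearly coplanar or biaxial order.
\end{abstract}

\newpage

\section{Introduction}

In \cite{GT}, Guerra and Toninelli proved that the free energy converges for a
large class of mean field spin glasses, which contains the
Sherrington-Kirkpatrick (SK) model with bounded $n$-component spins and
Heisenberg interaction. Their proof splits the configuration space into sectors
where the self-overlap, here the matrix $N^{-1}\sum_i\sigma_i\sigma_i^T$, is
almost constant, and it does not need to know which sectors carry the Gibbs
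state. Panchenko \cite{P} later computed the free energy of each sector, and the
choice among sectors survives in his formula as a supremum over matrices. We ask
what rotation invariance of the single spin distribution says about this choice.

The expected answer is that the self-overlap is a multiple of the identity. This
is assumed in the replica treatment of vector spin glasses in zero field
\cite{AJKT}, and a numerical search for anisotropic saddle points in a related
two-component model found none \cite{K}. It is a theorem if the Hamiltonian is
modified by the so called self-overlap correction, because the self-overlap then
concentrates around its mean \cite{C}; see \cite{BS,I} for the symmetry of the
Parisi order parameter in constrained or corrected models. Without the
correction, a discrete symmetry can be broken. This was predicted for the Potts
spin glass \cite{ES}, and proved by Mourrat \cite{M} for at least $58$ colors.
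That work is the closest to ours. It rests on the comparison between
configurations using two colors and a replica symmetric bound for the balanced
sector.

In the present paper we show that the full orthogonal symmetry can be broken as
well, for every $n\ge2$, and in every conceivable way. Any positive semidefinite
matrix is, up to rotations and to an arbitrarily small error, the equilibrium
self-overlap for some rotation invariant single spin distribution, in some
interval of temperatures. The Hamiltonian is the plain SK one, with no field and
no additional interaction. Only the distribution of the length of the spins is
adjusted, and it has to be adjusted finely.

The difficulty is that the length of an anisotropic Gaussian vector is
distributed as a mixture of lengths of isotropic ones. For this reason the
replica symmetric bound for our models is always largest in the isotropic
sectors, and the anisotropy must come from the correction due to replica
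symmetry breaking. We perturb a spherical model \cite{KTJ} in such a way that
this correction can be computed. The upper bound is Guerra's \cite{G}, in the
vector form of \cite{P}. The lower bound is obtained by constructing
configurations with Montanari's incremental message passing \cite{Mo}, which was
inspired by work of Subag \cite{S}. As for the multi-species algorithms of Huang
and Sellke \cite{HS}, it is important to let the components evolve at different
speeds.

Section 2 contains the definitions. In Section 3 we state the result, give some
examples and describe the mechanism. The proof occupies Section 4, and Section 5
collects some final comments.

\section{Basic definitions}

Fix $n\ge2$. A configuration $\sigma$ consists of $N$ spins $\sigma_i\in\R^n$.
The {\sl a priori} measure $\nu$ is a probability measure on $\R^n$ with bounded
support. Measures and functions are called rotation invariant if they are
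invariant under the orthogonal group $O(n)$. The Hamiltonian is
\begin{equation}\label{H}
H_N(\sigma,J)=-\frac1{\sqrt N}\sum_{1\le i<j\le N}J_{ij}\,\sigma_i\cdot\sigma_j,
\end{equation}
with independent standard Gaussian couplings $J_{ij}$. We denote by $\omega_J$
the Gibbs state, whose density with respect to $\nu^{\otimes N}$ is proportional
to $\exp(-\beta H_N)$, and by $E$ the average over the disorder.

The overlap of two configurations, and the self-overlap, are the $n\times n$
matrices
$$
Q_N(\sigma,\sigma')=\frac1N\sum_{i=1}^N\sigma_i(\sigma'_i)^T,\qquad
Q_N(\sigma)=Q_N(\sigma,\sigma).
$$
With $|\cdot|$ the Hilbert-Schmidt norm, the covariance of $H_N$ is
$\frac N2|Q_N(\sigma,\sigma')|^2+O(1)$. We compare matrices up to rotations, by
setting
$$
\dist(Q,U)=\min_{O\in O(n)}|Q-OUO^T|.
$$

For a positive semidefinite matrix $Q$ and a function $f$ on $\R^n$, we write
$\bE_Qf$ for the mean of $f$ under the centered Gaussian law of covariance $Q$.
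We put $P_Qf(x)=\bE_Qf(x+\cdot)$, and $P_t=P_{tI}$ for $t\ge0$. Finally,
$\theta=x/|x|$ is the direction of $x$, and $M[\theta]=\theta\cdot M\theta$.

\section{The breaking of rotation symmetry}

If $\nu$ is rotation invariant, the average $\omega_J(Q_N)$ is a multiple of the
identity for every sample. The question is whether the same holds for a typical
configuration. Our result is the following.

\begin{theorem}\label{main}
Let $n\ge2$, let $U$ be a positive semidefinite $n\times n$ matrix, and let
$\varepsilon>0$. There exist a rotation invariant probability measure $\nu$ on a
ball of $\R^n$, with a smooth positive density on that ball, a nonempty open
interval of inverse temperatures, and a constant $c>0$, such that
\begin{equation}\label{eqmain}
E\,\omega_J\big(\dist(Q_N(\sigma),U)\ge\varepsilon\big)\le e^{-cN}
\end{equation}
for all $\beta$ in the interval and all sufficiently large $N$.
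\end{theorem}

{\bf Remark} If $U$ is at distance more than $\varepsilon$ from the multiples of
the identity, the isotropic sectors have an exponentially small weight. The
isotropic ansatz then gives a wrong free energy, however replica symmetry is
broken within it. Notice also that multiplying the spins by $s$ amounts to
multiplying $\beta$ by $s^2$. So, if one prescribes only $Q_N/\tr Q_N$, the
temperature can be prescribed too.

Here are three special cases.

1. Collinear order. Let $U$ be a projection of rank one. For a typical
configuration there is a unit vector $e$ such that
$$
\frac1N\sum_i(\sigma_i\cdot e)^2\ge1-\varepsilon,\qquad
\frac1N\sum_i|\sigma_i-(\sigma_i\cdot e)e|^2\le\sqrt n\,\varepsilon .
$$
The spins choose a common axis, although neither the interaction nor $\nu$ has
one.

2. Reduction of the number of components. If $U$ is a projection of rank $k<n$,
the spins gather near a $k$-dimensional subspace, inside which their second
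moments are almost isotropic. For $n=3$ and $k=2$ this is coplanar order.

3. Biaxial order. If $U$ has $n$ distinct eigenvalues and $\varepsilon$ is
small, a typical configuration singles out a complete system of orthogonal axes.

Let us describe the mechanism before giving the proof. The spectrum of the
matrix $J_{ij}/\sqrt N$ ends asymptotically at $2$. With the single spin
potential $|\sigma_i|^2$, therefore, all sectors have the same ground state
energy per site, namely zero. We lift this degeneracy by a small rotation
invariant perturbation. The replica symmetric bound for the resulting gain in
the sector $Q$ has the form $\bE_Qg$, with $g$ rotation invariant. Since the
length and the direction of a standard Gaussian vector are independent,
\begin{equation}\label{mixture}
\bE_Qg=\int\bE_{Q[\theta]I}\,g\;d\theta ,
\end{equation}
where $d\theta$ is the uniform probability measure on the unit sphere. Hence no
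choice of $g$ makes this bound favor an anisotropic sector.

We take for $g$ a sum of rapid radial oscillations, supported in spherical
shells, and of a slowly varying term. The oscillations are invisible in
$\bE_Qg$, but they produce a negative replica symmetry breaking correction,
quadratic in the populations of the shells. The slowly varying term completes
the square, so that the populations are forced to take prescribed values, and
these determine the spectrum of $Q$. There remains an extra cost, due to the
fact that each shell is populated unevenly in the different directions. We
remove it by means of one more shell, very close to the origin, where the
population is almost isotropic.

\section{Proof of Theorem 1}

By density and rotation invariance we may suppose that $U$ is diagonal, with
entries $u_1,\ldots,u_n>0$. A positive semidefinite matrix $Q$ is called
{\sl far} if $\dist(Q,U)\ge\varepsilon$.

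We call $g:\R^n\to\R$ {\sl admissible} if it is smooth, rotation invariant and
bounded together with each of its derivatives, and if $\nabla^2g$ has operator
norm at most $1/2$. For such a function, $y\mapsto y+\nabla g(y)$ is a
diffeomorphism. The function
\begin{equation}\label{v}
v(s)=\min_{y\in\R^n}\Big(g(y)+\frac12|s-y|^2\Big)
\end{equation}
is then smooth, rotation invariant, bounded and Lipschitz, and
\begin{equation}\label{v2}
v(y+\nabla g(y))=g(y)+\frac12|\nabla g(y)|^2 .
\end{equation}
We set
$$
\cE_N(\sigma)=\frac1N\Big(-H_N(\sigma,J)-\sum_i|\sigma_i|^2+\sum_iv(\sigma_i)\Big).
$$
Let $B_R$ be the closed ball of radius $R$, and $m_R$ the uniform probability
measure on $B_R^N$. Our {\sl a priori} measure will be
\begin{equation}\label{nu}
d\nu(s)\propto{\bf 1}_{B_R}(s)\exp\big(-\beta_0(|s|^2-v(s))\big)\,ds ,
\end{equation}
so that at $\beta=\beta_0$ the Gibbs state is proportional to
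$\exp(\beta_0N\cE_N)\,dm_R$. We first prove two bounds, valid for any admissible
$g$. Then we choose $g$, and finally $R$ and $\beta_0$.

\subsection*{The upper bound}

Take $\tau>0$, an integer $K\ge0$ and numbers $\delta_0>\cdots>\delta_K=0$, such
that $\gamma_l=(\delta_l-\delta_{l+1})/\tau$ is strictly decreasing in $l$. Let
$\delta(t)$ be the piecewise linear function with $\delta(l\tau)=\delta_l$.
Define $\tau_l=\tau/((1+\delta_l)(1+\delta_{l+1}))$ and
\begin{equation}\label{G}
G_0=g-\Big(\frac{\delta_0}2-\delta_0^2\Big)|\nabla g|^2,\qquad
G_{l+1}=\frac1{\gamma_l}\ln P_{\tau_l}e^{\gamma_lG_l}.
\end{equation}
For $Q\ge K\tau I$, put
\begin{equation}\label{P}
\cP(Q)=\bE_{Q-K\tau I}\,G_K+\frac n2\int_0^{K\tau}\delta(t)^2\,dt .
\end{equation}
For $K=0$ this is the replica symmetric bound $\bE_Qg$.

\begin{lemma}\label{upper}
For all $R,\eta>0$, and all $\beta>0$ larger than each $\gamma_l$,
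$$
\limsup_{N\to\infty}\frac1{\beta N}E\ln\int_{|Q_N(\sigma)-Q|\le\eta}
e^{\beta N\cE_N}dm_R\le\cP(Q)+\frac\beta4\eta^2+\frac{\sqrt n}2|1-\delta_0|\eta .
$$
\end{lemma}

\begin{proof}
We recall the interpolation of \cite{G,P}. Let $(w_\alpha)$ be the Ruelle
cascade with $K$ levels and parameters
$\gamma_{K-1}/\beta<\cdots<\gamma_0/\beta$. Put $\pi_{\alpha\alpha'}=Q-l\tau I$
if the last common ancestor of the leaves $\alpha,\alpha'$ is $l$ generations
above them. Take independent centered Gaussian families
$x_{i,\alpha}\in\R^n$, $i\le N$, and $y_\alpha\in\R$, with covariances
$\pi_{\alpha\alpha'}$ and $\frac12|\pi_{\alpha\alpha'}|^2$. Replace $-H_N$ by
$$
\sqrt t\,(-H_N+\sqrt N y_\alpha)+\sqrt{1-t}\sum_ix_{i,\alpha}\cdot\sigma_i ,
$$
and sum over $\alpha$ with the weights $w_\alpha$ inside the logarithm. By
Gaussian integration by parts, the $t$ derivative of the normalized quenched
average is
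$$
\frac\beta4\Med{|Q_N(\sigma)-Q|^2-|Q_N(\sigma,\sigma')-\pi_{\alpha\alpha'}|^2}
+O(N^{-1})\le\frac\beta4\eta^2+O(N^{-1}),
$$
where the brackets denote the disorder and Gibbs average over two replicas.

At $t=0$ we add $\frac{1-\delta_0}2(\sum_i|\sigma_i|^2-N\tr Q)$ to $N\cE_N$,
which accounts for the last error term in the statement. We then remove the
constraint, and bound each single spin integral by the supremum of its integrand
over $\R^n$. The recursive formula for cascade averages \cite{Pbook} gives, apart
from the two error terms, the bound
\begin{equation}\label{guerra}
\bE_{Q-K\tau I}\Phi_K-\frac{1-\delta_0}2\tr Q
-\frac14\sum_{l<K}\gamma_l\big(|Q-l\tau I|^2-|Q-(l+1)\tau I|^2\big),
\end{equation}
where
$$
\Phi_0(x)=\sup_{s}\Big(x\cdot s-\frac{1+\delta_0}2|s|^2+v(s)\Big),\qquad
\Phi_{l+1}=\frac1{\gamma_l}\ln P_\tau e^{\gamma_l\Phi_l}.
$$
We claim that
\begin{equation}\label{lens}
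\Phi_l(x)\le\frac{|x|^2}{2(1+\delta_l)}+G_l\Big(\frac x{1+\delta_l}\Big)
+\frac n2\int_0^{l\tau}\frac{dt}{1+\delta(t)} .
\end{equation}
For $l=0$, write $y=x/(1+\delta_0)$, $s=y+p$ and $\xi=\nabla g(y)$, and use the
point $y-\delta_0\xi$ in (\ref{v}). We get
\begin{align*}
v(s)-\frac{1+\delta_0}2|p|^2
&\le g(y)-\delta_0|\xi|^2+\frac{\delta_0^2}4|\xi|^2
+\frac12|p+\delta_0\xi|^2-\frac{1+\delta_0}2|p|^2\\
&\le G_0(y),
\end{align*}
which is (\ref{lens}). For the induction step, weight the Gaussian law of mean
$x$ and covariance $\tau I$ by $\exp(\gamma_l|\cdot|^2/(2(1+\delta_l)))$. With
$r=(1+\delta_l)/(1+\delta_{l+1})$, the result is the Gaussian law of mean $rx$
and covariance $r\tau I$, multiplied by
$r^{n/2}\exp(\gamma_l|x|^2/(2(1+\delta_{l+1})))$. Since
$\gamma_l^{-1}\ln r=\int_{l\tau}^{(l+1)\tau}(1+\delta)^{-1}$, the claim follows.

The last term of (\ref{guerra}) equals
$$
\frac12\int_0^{K\tau}\delta'(t)(\tr Q-nt)\,dt
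=-\frac{\delta_0}2\tr Q+\frac n2\int_0^{K\tau}\delta .
$$
When we insert (\ref{lens}), the terms containing $\tr Q$ cancel. What is left
is $\bE_{Q-K\tau I}G_K+\frac n2\int\delta^2/(1+\delta)$, which is at most
$\cP(Q)$.
\end{proof}

\subsection*{The lower bound}

We use the state evolution theorem for approximate message passing
\cite{Bo,JM}, in the form given in \cite[Section 2]{Mo}. Let $A$ be an
$N\times N$ GOE matrix with off-diagonal variance $1/N$, and let $z_0\in\R^N$ be
an independent standard Gaussian vector. Consider finitely many Lipschitz $C^1$
functions $F_p:\R^p\to\R$, $p\ge1$. Suppose that the variables
$F_p(Z_0,\ldots,Z_{p-1})$ are orthonormal, when $Z_0,Z_1,\ldots$ are independent
standard Gaussians. With functions acting site by site, define
\begin{equation}\label{amp}
f_p=F_p(z_0,\ldots,z_{p-1}),\qquad z_p=Af_p-\sum_{1\le q<p}b_{pq}f_q,
\end{equation}
where $b_{pq}$ is the average of $\partial F_p/\partial z_q$ over the sites.
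Then the empirical law of $(z_0,z_1,\ldots)$ converges in probability, in the
quadratic Wasserstein distance, to the law of $(Z_0,Z_1,\ldots)$. In particular,
if $F=\sum\alpha_pF_p$ and $f=\sum\alpha_pf_p$, then (\ref{amp}) and Gaussian
integration by parts give
\begin{equation}\label{energy}
\frac1{2N}f\cdot Af\longrightarrow
\frac12\sum_p\alpha_p\Big(\bE FZ_p+\bE\frac{\partial F}{\partial Z_p}\Big)
=\sum_p\alpha_p\,\bE\frac{\partial F}{\partial Z_p}.
\end{equation}
We take $A_{ij}=J_{ij}/\sqrt N$ for $i<j$. The diagonal part of $A$ tends to
zero in operator norm, so it does not affect this limit.

Let $\Sigma(t)$, $0\le t\le T$, be a piecewise $C^1$ path of diagonal matrices
from $\Sigma(0)=0$ to $\Sigma(T)=U$, whose entries have derivatives
$\dot\Sigma_a$ bounded below by a positive constant. Put
$$
e_a=\bE_U\partial_a^2g,\qquad
\cY_a(t)=\sum_{a'=1}^n\dot\Sigma_{a'}(t)\,
\bE_{U-\Sigma(t)}\big(\partial_a\partial_{a'}P_{\Sigma(t)}g\big)^2 .
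$$

\begin{lemma}\label{lower}
For every $\eta>0$ there is $R$ such that, with probability tending to one,
$$
\max_{B_R^N}\cE_N\ge\bE_Ug-\sum_{a=1}^n\frac1{8(1+e_a)^2}
\int_0^T\frac{\cY_a^2}{\dot\Sigma_a}\,dt-\eta .
$$
\end{lemma}

\begin{proof}
Let $t_k=T(1-k/K)$, and let $Z_1,\ldots,Z_{K+1}$ be independent standard
Gaussian vectors in $\R^n$. For $0\le k\le K$, define
$$
X_k=\sum_{l=1}^k\big(\Sigma(t_{l-1})-\Sigma(t_l)\big)^{1/2}Z_l,\qquad
M_k=X_k+\nabla P_{\Sigma(t_k)}g(X_k).
$$
Then $X=X_K$ has covariance $U$, and $M_k$ is a martingale from $M_0=0$ to
$s=X+\nabla g(X)$. Let $\alpha_k^a$ be the $L^2$ norm of $M^a_k-M^a_{k-1}$. By
It\^o's isometry,
$$
(\alpha_k^a)^2=\int_{t_k}^{t_{k-1}}\Gamma_a\,dt,\qquad
\Gamma_a=(1+2e_a)\dot\Sigma_a+\cY_a .
$$
Jensen's inequality gives $\cY_a\ge e_a^2\dot\Sigma_a$. Therefore
\begin{equation}\label{Gamma}
0\le\Gamma_a-(1+e_a)^2\dot\Sigma_a\le\cY_a ,
\end{equation}
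and $\alpha_k^a>0$, because $|e_a|\le1/2$.

Set $F_{k+1}^a=(M_k^a-M_{k-1}^a)/\alpha_k^a$ for $1\le k\le K$. Let
$F_1^1,\ldots,F_1^n$ be any orthonormal, smooth, Lipschitz functions of an
independent scalar Gaussian $Z_0$. The whole family is orthonormal. For
different values of $k$ this is the martingale property. For different
components it follows by reversing the sign of one coordinate in all the $Z_l$,
$l\ge1$. Moreover $F_k^a$ is a smooth Lipschitz function of the $Z_l$ with
$l<k$.

We may thus apply (\ref{amp}), with the pairs $p=(k,a)$ in lexicographic order.
Since $s^a=\sum_k\alpha_k^aF_{k+1}^a$, we obtain a configuration
$\sigma\in(\R^n)^N$ whose empirical law tends to the law of $s$. By
(\ref{energy}),
$$
-\frac{H_N(\sigma,J)}N\longrightarrow\sum_a(1+e_a)\sum_{k=1}^{K-1}
\alpha_k^a\big(\Sigma_a(t_k)-\Sigma_a(t_{k+1})\big)^{1/2}.
$$
As $K\to\infty$, the right side tends to
$\sum_a(1+e_a)\int(\Gamma_a\dot\Sigma_a)^{1/2}$. Use (\ref{Gamma}), the
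inequality $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$, and
$\sum_a\int\Gamma_a=\bE|s|^2$. They show that this limit is at least
$$
\frac12\bE|s|^2+\frac12\sum_a(1+e_a)^2u_a
-\sum_a\frac1{8(1+e_a)^2}\int_0^T\frac{\cY_a^2}{\dot\Sigma_a}\,dt .
$$
To get the limit of $\cE_N(\sigma)$ we must add $-\bE|s|^2+\bE v(s)$. By
integration by parts and by (\ref{v2}),
$$
\bE|s|^2=\sum_a(1+2e_a)u_a+\bE_U|\nabla g|^2,\qquad
\bE v(s)=\bE_Ug+\frac12\bE_U|\nabla g|^2 .
$$
This gives the required expression, plus the nonnegative term
$\frac12\sum_ae_a^2u_a$. Finally, project each spin on $B_R$. The norm of $A$ is
at most $3$ with probability tending to one, $v$ is Lipschitz, and
$\bE(|s|-R)_+^2\to0$ as $R\to\infty$. So the change in $\cE_N$ is as small as we
wish when $R$ is large.
\end{proof}

\subsection*{The choice of the shells}

Let $h_0,\ldots,h_m$ be nonzero, smooth, rotation invariant functions with
compact support in $\R^n\setminus\{0\}$. Let $\kappa_0,\ldots,\kappa_m$ be
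distinct positive numbers. They will be the amplitudes and the squared
frequencies of the oscillations. With $\|\cdot\|$ and $(\cdot,\cdot)$ the norm
and the scalar product of $L^2(0,\infty)$, we define
$$
\rho_j(Q)=\bE_Qh_j^2,\qquad W_Q(t)=\sum_{j=0}^m\rho_j(Q)e^{-\kappa_jt},\qquad
\cB(Q)=\frac1{8n}\|W_Q\|^2 .
$$
For a smooth path $C(t)$, $t\ge0$, of diagonal matrices, with $C(0)=0$ and
$1/2\le\dot C_a\le2$, we define also
\begin{equation}\label{Y}
Y_a(t)=\sum_{j=0}^m\bE_U\Big(h_j^2\,\theta_a^2\,\dot C(t)[\theta]\,
e^{-\kappa_jC(t)[\theta]}\Big),\qquad
\cL(C)=\frac18\sum_a\int_0^\infty\frac{Y_a^2}{\dot C_a}\,dt .
\end{equation}
The quantities $\cB$ and $\cL$ will be the corrections to $\bE_Qg$ given by
Lemmas \ref{upper} and \ref{lower}, respectively. The next lemma is the central
point of the proof.

\begin{lemma}\label{shells}
One can choose $m$, the $h_j$, the $\kappa_j$, the path $C$ and a number
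$\Delta>0$ so that
\begin{equation}\label{pin}
\frac1{8n}\|W_Q-W_U\|^2\ge6\Delta\quad\hbox{for every far }Q,
\end{equation}
and
\begin{equation}\label{match}
\cL(C)\le\cB(U)+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
The law of $|x|$ under $\bE_Q$ determines the spectrum of $Q$, since
$\bE_Qe^{-t|x|^2}=\det(I+2tQ)^{-1/2}$. Hence, for each far $Q$, some amplitude
$h$ satisfies $\bE_Qh^2\ne\bE_Uh^2$. The function $Q\mapsto\bE_Qh^2$ is
continuous, tends to zero at infinity, and is positive at $U$. The far matrices
and the point at infinity form a compact set. So we can fix $h_1,\ldots,h_m$
such that $\sum_{j\ge1}(\rho_j(Q)-\rho_j(U))^2$ is bounded away from zero on the
far matrices.

Take $\kappa_j=j$ for $j\ge1$, and $\kappa_0=\kappa\in(0,1/2]$. The functions
$e^{-\kappa t},e^{-t},\ldots,e^{-mt}$ are linearly independent in $L^2(0,1)$ for
each $\kappa\in[0,1/2]$. By compactness, the least eigenvalue of their Gram
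matrix is bounded away from zero. This proves (\ref{pin}), with a $\Delta$ which
depends neither on $\kappa$ nor on $h_0$.

We take $h_0$ supported in a ball of small radius $r$, and normalized by
$\rho_0(U)=n/\kappa$. Then $W=W_U$ does not depend on $r$, and
$$
W=W^0+W^1,\qquad W^0=\frac n\kappa e^{-\kappa t},\qquad
W^1=\sum_{j\ge1}\rho_j(U)e^{-jt}.
$$
The Gaussian density of covariance $U$ is continuous and positive at the origin.
So, as $r\to0$, the distribution of $\theta$ under the weight $h_0^2$ tends to
$(n/\kappa)\,d\theta$ in total variation. For fixed $\kappa$ and $C$, the
quantity $\cL(C)$ passes to the limit by dominated convergence. It is therefore
enough to show that $\cL(C)=\cB(U)+O(\kappa)$ for a suitable path, when the term
$j=0$ of (\ref{Y}) is computed with $(n/\kappa)\,d\theta$. Indeed, we then
choose first $\kappa$ and afterwards $r$.

The anisotropy of the other shells is measured by
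$$
y_a(t)=\sum_{j\ge1}e^{-jt}\,\bE_U\Big(h_j^2\Big(\theta_a^2-\frac1n\Big)\Big).
$$
We take
\begin{equation}\label{path}
C(t)=tI+\kappa D(t),\qquad D_a(t)=\frac{n+2}n\int_0^ty_a .
\end{equation}
The diagonal matrix $D$ is traceless and bounded, and $\dot D=O(e^{-t})$. Hence
$1/2\le\dot C_a\le2$ for small $\kappa$, and $\sum_a\dot C_a=n$. With
$S=\sum_aY_a$, it follows that
\begin{equation}\label{split}
8\big(\cL(C)-\cB(U)\big)=\frac1n\int_0^\infty(S^2-W^2)\,dt
+\sum_a\int_0^\infty\Big(Y_a-\frac Sn\dot C_a\Big)^2\frac{dt}{\dot C_a}.
\end{equation}

Write $Y_a=Y_a^0+Y_a^1$ and $S=S^0+S^1$, separating $j=0$ from $j\ge1$. For a
traceless diagonal matrix $M$ one has
$$
\int M[\theta]\,d\theta=0,\qquad
n\int\theta_a^2M[\theta]\,d\theta=\frac{2M_a}{n+2}.
$$
Therefore, uniformly in $t\ge0$,
\begin{align*}
Y_a^0&=\frac n\kappa e^{-\kappa t}\int\theta_a^2\big(1+\kappa\dot D[\theta]\big)
e^{-\kappa^2D[\theta]}d\theta
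=e^{-\kappa t}\Big(\frac1\kappa+\frac{2\dot D_a}{n+2}+O(\kappa)\Big),\\
S^0&=W^0+O(\kappa^3e^{-\kappa t}+\kappa^2e^{-t}),\\
Y_a^1&=\frac{W^1}n+y_a+O(\kappa e^{-t}),\\
S^1&=W^1+O(\kappa e^{-t}).
\end{align*}
Thanks to the choice (\ref{path}),
\begin{align*}
Y_a-\frac Sn\dot C_a
&=y_a-\frac n{n+2}\dot D_a\,e^{-\kappa t}+O(\kappa e^{-\kappa t})\\
&=y_a(1-e^{-\kappa t})+O(\kappa e^{-\kappa t})=O(\kappa e^{-\kappa t}).
\end{align*}
So the second term of (\ref{split}) is $O(\kappa)$.

For the first term, the estimates above give $\|S-W\|^2=O(\kappa^2)$ and
$(W,S^0-W^0)=O(\kappa)$. Moreover, $S^1$ and $W^1$ have the same integral
$\sum_{j\ge1}\rho_j(U)/j$, as one sees by taking $C(t)[\theta]$ as integration
variable. Since $W-n/\kappa=O(1+t)$, we conclude that
$$
(W,S^1-W^1)=\int_0^\infty\Big(W-\frac n\kappa\Big)(S^1-W^1)\,dt=O(\kappa).
$$
Thus the first term of (\ref{split}) is also $O(\kappa)$.
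\end{proof}

\subsection*{The choice of the potential}

From now on the objects of Lemma \ref{shells} are fixed. The function
$$
b_*=\frac1{4n}\sum_{j=0}^m(e^{-\kappa_jt},W_U)\,h_j^2
$$
satisfies $\bE_Qb_*=(W_Q,W_U)/(4n)$, so that
\begin{equation}\label{square}
\bE_Qb_*-\cB(Q)=\cB(U)-\frac1{8n}\|W_Q-W_U\|^2 .
\end{equation}

We need also a barrier against very large and nearly singular matrices. Let
$L=\sup b_*+6\Delta$. We claim that there are a smooth rotation invariant
function $b_1\ge0$, constant outside a ball, and a compact set $\cK$ of positive
definite matrices, such that
$$
\bE_Ub_1\le\Delta,\qquad\bE_Qb_1\ge L\quad\hbox{for }Q\notin\cK .
$$
We take a sum of two terms. The first vanishes on a ball, so large that its mean
under $\bE_U$ is at most $\Delta/2$, and increases to the value $2L$. Its mean
under $\bE_Q$ is at least $L$ when $|Q|$ exceeds some $\Lambda$. The second
equals $r^{1/2-n}$ on $B_r$, and decreases to zero at $|x|=2r$. Its mean under
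$\bE_U$ is $O(r^{1/2})$. If $|Q|\le\Lambda$ and $Q$ has an eigenvalue below
$r^2$, the ball $B_r$ has probability at least $c(\Lambda,n)r^{n-1}$ under
$\bE_Q$, so the mean is at least $c(\Lambda,n)r^{-1/2}$. The claim follows by
taking $r$ small.

For $b=b_*-b_1$, Lemma \ref{shells} and (\ref{square}) give
\begin{align}
\bE_Ub-\cL(C)&\ge\cB(U)-2\Delta,\label{b1}\\
\bE_Qb-\cB(Q)&\le\cB(U)-6\Delta\qquad\hbox{for far }Q,\label{b2}\\
\bE_Qb&\le\cB(U)-6\Delta\qquad\hbox{for }Q\notin\cK.\label{b3}
\end{align}
For $\lambda,\ell\in(0,1)$, we finally set
\begin{equation}\label{g}
g(x)=\lambda\ell^2\sum_{j=0}^m\frac{\sqrt2}{\kappa_j}\,h_j(x)
\cos\frac{\sqrt{\kappa_j}\,|x|}\ell+\lambda^4\ell^2\,b(x).
\end{equation}
We have $\sup|\nabla^pg|=O(\lambda\ell^{2-p})$ for $p=0,1,2$, so $g$ is
admissible for small $\lambda$. We shall choose $\lambda$ first, and then
$\ell$.

Let us record how the oscillations average out. For a standard Gaussian vector
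$Z$, the density of $\sqrt s\,|Z|$ and its derivative are bounded on compact
subsets of $(0,\infty)$, uniformly in $s>0$. An integration by parts and
(\ref{mixture}) then give
\begin{equation}\label{av0}
\bE_Qg=\lambda^4\ell^2\,\bE_Qb+O(\lambda\ell^3),
\end{equation}
uniformly over all positive semidefinite $Q$.

Next, let $\varphi$ be smooth, with compact support in $\R^n\setminus\{0\}$, and
let $k\ne0$. On that support
$|x+\ell y|=|x|+\ell\,\theta\cdot y+O(\ell^2|y|^2)$. Hence, uniformly in $x$ and
for bounded $M\ge0$,
$$
P_{\ell^2M}\big(\varphi\,e^{ik|\cdot|/\ell}\big)(x)
=\varphi(x)\,e^{ik|x|/\ell}\,e^{-k^2M[\theta]/2}+O(\ell).
$$
Also $\bE_Q(\varphi\,e^{ik|\cdot|/\ell})=O(\ell)$, locally uniformly over
positive definite $Q$, by a radial integration by parts. We apply these two
facts to $g$ and to its derivatives. When we expand a square, the terms with a
nonzero frequency disappear in the limit. Put
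$$
\Psi_Q(t)=\sum_{j=0}^m\rho_j(Q)\kappa_j^{-2}e^{-\kappa_jt},\qquad
\hbox{so that}\quad\Psi_Q''=W_Q .
$$
For fixed $\lambda$ and $\ell\to0$, we find
\begin{align}
(\lambda\ell^2)^{-2}\,\bE_{Q'}(P_{\ell^2t}\,g)^2
&\to\Psi_Q(t)+\lambda^6\,\bE_Qb^2,\label{av1}\\
(\lambda\ell)^{-2}\,\bE_{Q'}|\nabla g|^2&\to-\Psi_Q'(0),\label{av2}\\
\lambda^{-2}\,\bE_{Q'}(\partial_a\partial_{a'}P_{\ell^2M}\,g)^2
&\to\sum_j\bE_Q\big(h_j^2\,\theta_a^2\theta_{a'}^2\,
e^{-\kappa_jM[\theta]}\big).\label{av3}
\end{align}
Here $t\ge0$ and $M\ge0$ are fixed, $Q'=Q+O(\ell^2)$, and the convergence is
uniform for $Q$ in a compact set of positive definite matrices.

\subsection*{Evaluation of the two bounds}

We begin with the upper bound. Let $d$ be continuous and piecewise linear on the
mesh $0,\mu,\ldots,K\mu$, with negative and strictly increasing slopes, and
equal to zero from $K\mu$ on. In Lemma \ref{upper} we take $\tau=\ell^2\mu$ and
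$\delta_l=\lambda^2d(l\mu)$. Then $\gamma_l=O(\lambda^2\ell^{-2})$, and
$Q\ge K\tau I$ on $\cK$ for small $\ell$. In the following estimates the
constants may depend on $d$, but not on $\lambda$ or $\ell$.

For a bounded random variable $G$, Taylor's formula gives
$$
\Big|\frac1\gamma\ln\bE e^{\gamma G}-\bE G-\frac\gamma2{\rm Var}\,G\Big|
\le\frac43\gamma^2\sup|G|^3 .
$$
Put $t_l=\tau_0+\cdots+\tau_{l-1}$. By induction in (\ref{G}), we get
$G_l=P_{t_l}g+O(\lambda^4\ell^2)$ and
$$
G_{l+1}=P_{\tau_l}G_l+\frac{\gamma_l}2
\Big(P_{\tau_l}(P_{t_l}g)^2-(P_{t_{l+1}}g)^2\Big)+O(\lambda^7\ell^2),
$$
uniformly on $\R^n$. With $Q_l=Q+(t_K-t_l-K\tau)I$, this yields
$$
\bE_{Q-K\tau I}G_K=\bE_{Q_0}G_0+\sum_{l<K}\frac{\gamma_l}2
\Big(\bE_{Q_l}(P_{t_l}g)^2-\bE_{Q_{l+1}}(P_{t_{l+1}}g)^2\Big)
+O(\lambda^7\ell^2).
$$
Now $t_l/\ell^2$ does not depend on $\ell$, and equals $l\mu+O(\lambda^2)$.
Divide by $\lambda^4\ell^2$ and let $\ell\to0$. By (\ref{av0})--(\ref{av2}), the
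right side becomes, up to an error $O(\lambda^2)$,
$$
\bE_Qb+\frac12d(0)\Psi_Q'(0)+\frac12\int_0^\infty d'\,\Psi_Q'\,dt
=\bE_Qb-\frac12(d,W_Q).
$$
Adding the second term of (\ref{P}), we obtain, uniformly for $Q\in\cK$ as
$\ell\to0$,
\begin{equation}\label{Peval}
\frac{\cP(Q)}{\lambda^4\ell^2}\le\bE_Qb-\cB(Q)
+\frac n2\Big\|d-\frac{W_Q}{2n}\Big\|^2+O(\lambda^2)+o(1).
\end{equation}

For $Q\in\cK$ the function $W_Q$ is strictly convex and decreases exponentially
to zero. So $W_Q/(2n)$ can be approximated in $L^2$ by functions $d$ of the
above type: it suffices to interpolate $(W_Q-W_Q(T))_+/(2n)$, with $T$ large, on
a fine mesh of $[0,T]$. By compactness, finitely many choices of $d$ are enough
to make the third term in (\ref{Peval}) smaller than $\Delta/2$ throughout
$\cK$. We fix $\lambda$ so small that $g$ is admissible and the error
$O(\lambda^2)$ is below $\Delta/4$ for each of them. For $Q\notin\cK$ we take
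instead $K=0$, and use (\ref{av0}). In view of (\ref{b2}) and (\ref{b3}), for
all small $\ell$ we have the following statement. For every far $Q$, one of
finitely many choices of the parameters in Lemma \ref{upper} gives
\begin{equation}\label{up}
\cP(Q)\le\lambda^4\ell^2\big(\cB(U)-5\Delta\big).
\end{equation}

We turn to the lower bound. In Lemma \ref{lower} we take $\Sigma(t)=\ell^2C(t)$
for $t\le1/\ell$, and then we join $\ell^2C(1/\ell)=O(\ell)$ to $U$ linearly, in
unit time. If $\Sigma\ge sI$, differentiation of the Gaussian kernel gives
$$
\sup|\nabla^2P_\Sigma g|=O(s^{-1}\sup|g|)=O(\lambda\ell^2/s).
$$
This has three consequences. First, $e_a=O(\ell^2)$. Second, on the last segment
$\cY_a=O(\lambda^2\ell^2)$, while $\dot\Sigma_a$ is close to $u_a$, so this
segment contributes $O(\lambda^4\ell^4)$ to the integral in Lemma \ref{lower}.
Third, for $t\le1/\ell$,
$$
(\lambda\ell)^{-2}\,\cY_a(t)=O\big(\min(1,t^{-2})\big).
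$$
By (\ref{av3}), the left side tends to $Y_a(t)$ for each $t$. Dominated
convergence gives
$$
\frac1{\lambda^4\ell^2}\sum_a\frac1{8(1+e_a)^2}
\int\frac{\cY_a^2}{\dot\Sigma_a}\,dt\longrightarrow\cL(C).
$$
By (\ref{av0}) and (\ref{b1}), we can therefore fix $\ell$, and then $R$, so
that (\ref{up}) holds and, with probability tending to one,
\begin{equation}\label{low}
\max_{B_R^N}\cE_N\ge\lambda^4\ell^2\big(\cB(U)-3\Delta\big).
\end{equation}

\subsection*{The choice of the temperature}

Write $e_*=\lambda^4\ell^2\cB(U)$ and $\Delta_*=\lambda^4\ell^2\Delta$. Outside
an event of exponentially small probability, the symmetric matrix with entries
$J_{ij}/\sqrt N$ and zero diagonal has norm at most $3$. In that case
$|H_N|\le\frac32R^2N$ on $B_R^N$, and
$|\cE_N(\sigma)-\cE_N(\sigma')|\le L_0\max_i|\sigma_i-\sigma_i'|$ there, with
$L_0$ independent of $N$. Let $\sigma^*$ maximize $\cE_N$, and let $\beta_0>1$.
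The set $(1-\beta_0^{-1})\sigma^*+\beta_0^{-1}B_R^N$ has $m_R$-measure
$\beta_0^{-nN}$, so that
$$
\frac1{\beta_0N}\ln\int e^{\beta_0N\cE_N}dm_R
\ge\max_{B_R^N}\cE_N-\frac{2RL_0+n\ln\beta_0}{\beta_0}.
$$
Fix $\beta_0$ larger than all the $\gamma_l$ used in (\ref{up}), and such that
the last fraction is below $\Delta_*/4$. Define $\nu$ by (\ref{nu}). Choose then
$\eta$ so small that the error terms in Lemma \ref{upper} add up to less than
$\Delta_*/4$. The far matrices of trace at most $R^2$ are covered by finitely
many balls of radius $\eta$, centered at far matrices.

We now use Gaussian concentration, in the form proved in \cite[Section 4]{GT}.
For a partition function restricted to any nonrandom set of positive measure,
$(\beta_0N)^{-1}\ln Z$ differs from its mean by more than $u$ with probability
at most $2\exp(-Nu^2/R^4)$. Together with (\ref{low}), this shows that the
unrestricted mean has lower limit at least $e_*-\frac{13}4\Delta_*$. By
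(\ref{up}) and Lemma \ref{upper}, the mean for each ball of the covering has
upper limit at most $e_*-\frac{19}4\Delta_*$. Using concentration once more, we
obtain, for large $N$ and outside an event of exponentially small probability,
$$
\int e^{\beta_0N\cE_N}dm_R\ge e^{\beta_0N(e_*-\frac72\Delta_*)},\qquad
\int_{Q_N(\sigma)\ {\rm far}}e^{\beta_0N\cE_N}dm_R
\le e^{\beta_0N(e_*-\frac92\Delta_*)} .
$$
At $\beta=\beta_0$, the far sectors thus have Gibbs weight at most
$e^{-\beta_0\Delta_*N}$. If we change $\beta$, with $\nu$ fixed, Gibbs
probabilities are multiplied by at most $\exp(3R^2|\beta-\beta_0|N)$. Hence
(\ref{eqmain}) holds for $|\beta-\beta_0|<\beta_0\Delta_*/(6R^2)$, and the proof
is complete. \hfill$\Box$

\section{Conclusions}

We have shown that, as the rotation invariant {\sl a priori} measure and the
temperature vary, the equilibrium self-overlaps of the SK model with Heisenberg
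interaction are dense among positive semidefinite matrices. The sum over
matrix-valued sectors in \cite{GT}, and the supremum over matrices in \cite{P},
therefore cannot be reduced to a single scalar parameter by a symmetry argument.
A proof of isotropy for a given model must use some further property of the
distribution of the spin length.

The measures we construct are small, rapidly oscillating perturbations of a
truncated Gaussian, and the interval of temperatures we control is narrow. The
theorem makes no statement about spins of fixed length, and it prescribes the
self-overlap only approximately. It would be interesting to know which matrices
are attained exactly, and whether anisotropy can already occur when the spin
length takes two values.

\end{document}
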